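\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{sassumption}{Standing Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\VaR}{VaR}
\newcommand{\head}[1]{\vspace*{1.5mm}\noindent{\bf #1}}

\title{\LARGE\bf Learning equilibria from scenarios: chance-constrained
variational inequalities and pseudomonotonicity}
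\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scenario approach bounds the probability that the solution of a sampled
variational inequality violates a new constraint. It does not show that this
solution is an equilibrium of the uncertain problem: a deviation of tiny risk
may be profitable and yet be excluded by the samples. We study when both
properties can be obtained from data. Consider a continuous pseudomonotone
operator on a compact convex subset of $\R^n$, closed convex random
constraints, and any distribution under which some point has risk at most
$\eps$. For $\gamma\in(0,1]$, we show that $\tilde O(n^2/(\gamma^2\eps))$
samples yield, with high confidence, a point of risk at most
$(1+\gamma)(n+1)\eps$ from which no deviation of risk at most $\eps$ is
profitable. The factor $n+1$ is optimal, and it disappears when the
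chance-constrained sets are convex. No tolerance, Lipschitz constant or Slater
condition is involved. Conversely, if a $C^2$ operator without zeros on a convex
body is not pseudomonotone, then for every sample size there are convex
constraints on which no algorithm succeeds for all distributions. The positive
result extends to Nash equilibria of pseudomonotone games with local chance
constraints, and has a tractable version with a larger factor.
\end{abstract}

\section{Introduction}

Equilibria of traffic networks, markets and non-cooperative games are commonly
written as variational inequalities (VIs) \cite{FP}. In many of these models the
constraints are uncertain, and the only information on the uncertainty is a
record of past realizations. Paccagnan and Campi \cite{PC} brought the scenario
approach to this setting. Given an operator $F$, sets
$\{\X_\delta\}_{\delta\in\Delta}$, and independent samples
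$\delta_1,\dots,\delta_N$ from an unknown distribution $\Prob$, they consider
the point $x^\star\in\bigcap_i\X_{\delta_i}$ for which
\begin{equation}\label{eq:sampled}
F(x^\star)^\top(y-x^\star)\ge0\qquad\forall y\in\bigcap_{i=1}^N\X_{\delta_i}.
\end{equation}
Under uniqueness and non-degeneracy assumptions they bound its \emph{risk}, the
probability that it violates a new constraint.

An equilibrium has two defining properties: it is feasible, and it admits no
profitable deviation. A risk bound carries the first from the samples to
$\Prob$. The second is known only for deviations that satisfy every sampled
constraint, whereas an agent who accepts a small risk will consider any
deviation whose risk is small. This leads to the question studied here:
\emph{can finitely many samples produce a point of small risk from which no
deviation of small risk is profitable, whatever the distribution?}

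For optimization programs the analogous question is easier, because the cost of
the scenario solution can be compared with that of one optimizer, fixed before
the data are drawn. In a VI the best deviation depends on $F(x^\star)$, hence on
the samples, and it may be precisely a point that they exclude. Uniform
convergence does not help either, since convex constraints can have infinite VC
dimension already in the plane. We show that the answer is decided by the
operator, and that for smooth operators without zeros the dividing line is
pseudomonotonicity.

\head{Related works.}
A first line of research continues \cite{PC}. It bounds the probability that a
new sample alters an equilibrium \cite{FM}, and it certifies solution sets
\cite{FMG}, the feasibility of points near an equilibrium \cite{PFM}, stationary
points of minimax problems \cite{PCJ}, and the risks of several criteria with
separate datasets \cite{GFM}. These results describe the effect of a new sample.
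They do not exclude profitable deviations of small risk. Chance-constrained
games have been analyzed under distributional assumptions \cite{SJL}, and
data-driven finite games under coherent risk measures \cite{GS}.

A second line concerns chance-constrained optimization, where both feasibility
and optimality are understood. Closest to us are the sampling-and-discarding
bounds of Campi and Garatti \cite{CG} and the sample approximations of Luedtke
and Ahmed \cite{LA}. Estimates of the entire chance-constrained set are
available for finite decision sets or with a Lipschitz constant and a margin
\cite{LA}, and under a finite VC dimension \cite{ATC}. None of these is assumed
here.

We borrow the discarding rule from \cite{CG,LA}, the use of Helly's theorem from
\cite{CC}, the union bound over short descriptions from sample compression
\cite{FW}, and the use of independent batches from the bounds on optimal values
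in \cite{NS}. Our impossibility proof uses nested wells, in the spirit of oracle
lower bounds for local minimization \cite{Vav}.

\head{Contributions.}
Throughout, the constraints are closed and convex, the domain is compact and
convex, and the positive results assume that points of risk at most $\eps$
exist.
\begin{enumerate}
\item[i)] We show that the solution of \eqref{eq:sampled} can always admit
profitable deviations of arbitrarily small risk, even for a strongly monotone
operator and linear constraints.
\item[ii)] For every continuous pseudomonotone operator, we give a rule that
certifies both feasibility and the absence of profitable deviations. The ratio
between the two risk levels is optimal up to a factor $1+\gamma$. A tractable
variant achieves a larger ratio.
\item[iii)] For $C^2$ operators without zeros on a convex body, we prove that
pseudomonotonicity is also necessary for any rule to succeed with a sample size
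independent of the constraint family. To our knowledge, this is the first such
characterization.
\item[iv)] We extend ii) to pseudomonotone games with local chance constraints,
and to monotone games with value-at-risk objectives and bounded, additive, local
cost uncertainty. The ratio then depends only on the dimension of one agent.
\end{enumerate}

\head{Organization.}
Section~\ref{sec:setup} defines the solution concept. Section~\ref{sec:main}
states the main result and its converse, and Section~\ref{sec:games} treats
games. The proofs are collected in the appendices.

\section{Chance-constrained variational inequalities}\label{sec:setup}

The operator and the family $\{\X_\delta\}$ are known, while $\Prob$ is
not.\footnote{As in \cite{PC}, all quantities are assumed measurable. The symbol
$\tilde O$ hides logarithmic factors, including those in the confidence.}

\begin{sassumption}
The set $\X_0\subset\R^n$ is nonempty, compact and convex, $F:\X_0\to\R^n$ is
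continuous, and each $\X_\delta$ is a closed convex subset of $\X_0$.
\end{sassumption}

\begin{definition}[Risk]
The risk of $x$ is $V(x)\doteq\Prob\{\delta:x\notin\X_\delta\}$. For
$\eps\in[0,1)$, the chance-constrained set is $\G_\eps\doteq\{x:V(x)\le\eps\}$.
\end{definition}

By Fatou's lemma $V$ is lower semicontinuous, so $\G_\eps$ and $\conv\G_\eps$
are compact. Since each $\X_\delta$ is convex, Carath\'eodory's theorem and a
union bound give
\begin{equation}\label{eq:cara}
x\in\conv\G_\eps\quad\Longrightarrow\quad V(x)\le(n+1)\eps .
\end{equation}

\begin{definition}[$(\eps,\rho)$-solution]
A point $y$ is a \emph{profitable deviation} from $x$ if $F(x)^\top(y-x)<0$. For
$\eps,\rho\in[0,1)$, a point $x$ is an \emph{$(\eps,\rho)$-solution} if
$V(x)\le\rho$ and $\G_\eps$ contains no profitable deviation from $x$.
\end{definition}

An $(\eps,\eps)$-solution is exactly a solution of the VI over $\G_\eps$. The
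word ``profitable'' can be read literally. Consider the game in which one agent
chooses $x$ to minimize $w^\top x$, and another chooses $w$ to minimize
$\frac12\|w-F(x)\|^2$. Once the second agent has responded, the profitable
deviations are those that lower the cost of the first. For $F(x)=x-p$, as in the
two examples below, this game is monotone.

Two risk levels are needed because $\G_\eps$ may be non-convex. If
$\G_\eps\ne\emptyset$, any solution of the VI over $\conv\G_\eps$ has risk at
most $(n+1)\eps$. Even with full knowledge of $\Prob$ one cannot do better.

\begin{example}[The factor $n+1$]\label{ex:gap}
Let $\X_0$ be an $n$-simplex with barycenter $p$, let $F(x)=x-p$, and let
$0<\eps<1/(n+1)$. Each facet is drawn as $\X_\delta$ with probability $\eps$,
and otherwise $\X_\delta=\X_0$. The vertices have risk $\eps$. If none of them
is a profitable deviation from $x\in\X_0$, then $x$ solves the VI over $\X_0$.
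Hence $x=p$ and $V(x)=(n+1)\eps$.
\end{example}

The next example shows that \eqref{eq:sampled} does not answer our question for
any pair of positive levels.

\begin{example}[The scenario solution fails]\label{ex:fail}
Let $\X_0$ be the disc of radius $4$ about the origin, $F(x)=x-(3,0)$, and
$a(\delta)=(\cos\delta,\sin\delta)$. Let $\delta$ be uniform on $[0,1]$ and
$\X_\delta=\{x\in\X_0:a(\delta)^\top x\le1\}$. Put $u=\min_i\delta_i$ and
$\lambda=3\cos u-1>0$. The point $x^\star=(3,0)-\lambda a(u)$ satisfies
$a(u)^\top x^\star=1$ and, for $\delta\in[u,1]$,
\[
a(\delta)^\top x^\star=\cos(\delta-u)-3\sin u\,\sin(\delta-u)\le1 .
\]
It is therefore the solution of \eqref{eq:sampled}. For $y=(1+\tau)a(u)$ with
$\tau>0$ we have $F(x^\star)^\top(y-x^\star)=-\lambda\tau<0$, while $V(y)\to0$
as $\tau\to0$. Thus, for every $N$, every sample and every $\eps>0$, the set
$\G_\eps$ contains a profitable deviation from $x^\star$.
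\end{example}

\begin{definition}[Pseudomonotonicity \cite{Kar}]
$F$ is pseudomonotone if, for all $x,y\in\X_0$,
\[
F(x)^\top(y-x)\ge0\quad\Longrightarrow\quad F(y)^\top(y-x)\ge0 .
\]
\end{definition}

Every monotone operator is pseudomonotone. A continuous pseudomonotone VI over a
nonempty compact convex set has a nonempty compact convex solution set
\cite{FP}, and hence a unique solution of least Euclidean norm.

\section{Main result: feasibility and equilibrium from the same samples}
\label{sec:main}

Fix $\eps>0$, $\gamma\in(0,1]$ with $(1+\gamma)\eps<1$, and $\beta\in(0,1)$. Let
$k\doteq\lfloor(1+\gamma/2)\eps N\rfloor$ and
\begin{equation}\label{eq:discard}
\C\doteq\conv\{x\in\X_0:\ x\notin\X_{\delta_i}\text{ for at most $k$ indices }i\}.
\end{equation}
If $\C\ne\emptyset$, let $\hat x$ be the least-norm solution of the VI over
$\C$.

\begin{theorem}[Learning a chance-constrained VI]\label{thm:main}
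Let $F$ be pseudomonotone, let $D\doteq(3n+1)(n+1)$, and suppose that
\begin{equation}\label{eq:N}
\gamma^2\eps N\ge64\,\big(D\ln N+\ln(3/\beta)\big).
\end{equation}
For every $\Prob$ with $\G_\eps\neq\emptyset$, with probability at least
$1-\beta$ the set $\C$ is nonempty and
\begin{align}
&\hat x\in\conv\G_{(1+\gamma)\eps},\label{eq:primal}\\
&F(\hat x)^\top(y-\hat x)\ge0\qquad\forall y\in\G_\eps .\label{eq:dual}
\end{align}
In particular $V(\hat x)\le(1+\gamma)(n+1)\eps$, and
$V(\hat x)\le(1+\gamma)\eps$ if $\G_{(1+\gamma)\eps}$ is convex.
\end{theorem}
\begin{proof}
Appendix~\ref{app:pos} contains the proof.
\end{proof}

Condition \eqref{eq:N} is met with
\[
N=O\left(\frac{n^2\log(n/(\gamma\eps))+\log(1/\beta)}{\gamma^2\eps}\right).
\]
Together, \eqref{eq:primal} and \eqref{eq:dual} say that $\hat x$ solves the VI
exactly over a convex set lying between $\conv\G_\eps$ and
$\conv\G_{(1+\gamma)\eps}$, namely $\conv(\G_\eps\cup\{\hat x\})$. Neither
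uniqueness nor non-degeneracy is required. The chance-constrained sets are
convex, for instance, when $\X_\delta=\{x\in\X_0:g(x,\delta)\le0\}$ with $g$
jointly convex and $\Prob$ log-concave \cite{Pre}.

The proof makes no claim that $\C$ approximates $\conv\G_\eps$. It shows instead
that $\hat x$ can be reconstructed from $O(n^2)$ samples, however many are
discarded. The best deviation from $\hat x$ is a function of the same few
samples. If its risk is at most $\eps$, then with high probability it violates
at most $k$ samples in all, so it belongs to $\C$ and cannot be profitable.

\head{Computational aspects.}
The set \eqref{eq:discard} is combinatorial, and we do not claim that the VI
over it can be solved efficiently. A tractable alternative is to split $N=bT$
samples into $T$ batches $I_1,\dots,I_T$ of size
$b\doteq\lfloor1/(2\eps)\rfloor$ and to use
\begin{equation}\label{eq:batch}
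\C\doteq\conv\bigcup_{t=1}^T\ \bigcap_{i\in I_t}\X_{\delta_i}.
\end{equation}
By the usual disjunctive formulation \cite{CS}, $x\in\C$ if and only if
$x=\sum_tw_t$ with $\alpha_t\ge0$, $\sum_t\alpha_t=1$, and
$w_t\in\alpha_t\X_{\delta_i}$ for all $i\in I_t$, where
$0\cdot\X_\delta\doteq\{0\}$. Projection onto $\C$ is thus a convex program with
one constraint per sample. For strongly monotone Lipschitz $F$, standard
projection methods apply \cite{FP}.

\begin{theorem}[Tractable version]\label{thm:batch}
Let $F$ be pseudomonotone and $\ell\doteq10n\ln(nN)+\ln(3/\beta)$. Suppose that
$T\ge2\ell$ and $8\ell\eps<1$. For every $\Prob$ with $\G_\eps\neq\emptyset$,
with probability at least $1-\beta$ the set \eqref{eq:batch} is nonempty, and
the least-norm solution $\hat x$ of the VI over it satisfies \eqref{eq:dual} and
$\hat x\in\conv\G_{8\ell\eps}$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:pos} contains the proof.
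\end{proof}

This version uses $\tilde O(n/\eps)$ samples, and its risk bound is
$\tilde O(n^2\eps)$.

\subsection{A converse for operators that are not pseudomonotone}

A \emph{rule} is any map, possibly randomized, from $\Delta^N$ to $\R^n$. It may
depend on $F$ and on the family $\{\X_\delta\}$, and its computational cost is
unrestricted. We write $JF$ for the Jacobian of $F$.

\begin{theorem}[Impossibility]\label{thm:neg}
Let $F$ be $C^2$ near an interior point $x_0$ of $\X_0$. Suppose that, for some
$d\in\R^n$,
\begin{equation}\label{eq:CF}
F(x_0)\ne0,\quad F(x_0)^\top d=0,\quad d^\top JF(x_0)\,d<0 .
\end{equation}
For every $N$, $\rho\in[0,1)$ and $\beta>0$, there is a finite family
$\{\X_\delta\}$ of compact convex subsets of $\X_0$ with the following property.
For every rule there is a distribution $\Prob$ under which a $(\rho,0)$-solution
exists, but the rule returns a $(0,\rho)$-solution with probability at most
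$\beta$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:neg} contains the proof.
\end{proof}

The rule is thus allowed a risk close to one, and has to withstand only
deviations of zero risk. It still fails, although a solution of zero risk
exists. The two theorems meet through the differential criterion for
pseudomonotonicity of Crouzeix and Ferland \cite{CF}.

\begin{corollary}[Characterization]\label{cor:iff}
Let $\X_0$ have nonempty interior, and let $F$ be $C^2$ near $\X_0$ with no zero
in $\X_0$. The following are equivalent.
\begin{itemize}
\item[(i)] $F$ is pseudomonotone.
\item[(ii)] There are $N$, levels $\eps,\rho\in[0,1)$ and $p>0$ such that, for
every family of closed convex sets $\X_\delta\subseteq\X_0$, some rule returns
an $(\eps,\rho)$-solution with probability at least $p$ under every $\Prob$ with
$\G_\eps\ne\emptyset$.
\end{itemize}
\end{corollary}
\begin{proof}
Appendix~\ref{app:cor} contains the proof.
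\end{proof}

Condition \eqref{eq:CF} holds at the origin for $F(u,v)=(-2u,1)$ on $[-1,1]^2$.
This is the gradient of $v-u^2$, so the obstruction is present even for
stationary points of a quadratic function of two variables. It is also present
in the two-agent potential game with costs $J^1=v-2wu$ and $J^2=(w-u)^2$, where
the first agent chooses $(u,v)$ under uncertain constraints and the second
chooses $w\in[-1,1]$. Indeed, the best response $w=u$ turns the gradient of the
first agent into $F$.

\section{Application to chance-constrained game theory}\label{sec:games}

\subsection{Uncertainty in the strategy sets}

Consider $M$ agents and let $n=Mm$. Agent $j$ chooses $x^j$ in a nonempty
compact convex set $\X_0^j\subset\R^m$ and faces closed convex constraints
$\X^j_\delta\subseteq\X^j_0$. Her cost $J^j(x)$ is continuously differentiable,
and convex in $x^j$. Put $\X_0=\prod_j\X_0^j$, $F^j=\nabla_{x^j}J^j$ and
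$F=(F^1,\dots,F^M)$. Let $V^j$ and $\G^j_\eps$ denote her own risk and
chance-constrained set.

All agents use the \emph{same} samples. Agent $j$ builds a set $\C^j$ from her
constraints as in \eqref{eq:discard} or \eqref{eq:batch}. We let $\hat x$ be the
least-norm solution of the VI over $\prod_j\C^j$, that is, the least-norm Nash
equilibrium of the game with these strategy sets.

\begin{theorem}[Learning a chance-constrained equilibrium]\label{thm:game}
Let $F$ be pseudomonotone and $\G^j_\eps\ne\emptyset$ for all $j$. Consider
either
\begin{itemize}
\item[-] the sets \eqref{eq:discard}, under \eqref{eq:N} with
$D\doteq(3n+1)(m+1)$, and put $\eps'\doteq(1+\gamma)\eps$; or
\item[-] the sets \eqref{eq:batch}, under the conditions on $T$ and $\ell$ in
Theorem~\ref{thm:batch}, and put $\eps'\doteq8\ell\eps$.
\end{itemize}
With probability at least $1-\beta$, all $\C^j$ are nonempty and, for every
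agent $j$,
\[
\hat x^j\in\conv\G^j_{\eps'},\qquad
F^j(\hat x)^\top(y-\hat x^j)\ge0\quad\forall y\in\G^j_\eps .
\]
In particular $V^j(\hat x^j)\le(m+1)\eps'$, and
$J^j(\hat x)\le J^j(y,\hat x^{-j})$ for all $y\in\G^j_\eps$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:pos} contains the proof.
\end{proof}

With \eqref{eq:discard}, the ratio between the two risk levels of an agent is
$(1+\gamma)(m+1)$ whatever the number of agents, and
$\tilde O(Mm^2/(\gamma^2\eps))$ samples suffice.

\subsection{Uncertainty in the costs}

Suppose now that agent $j$ chooses freely in $\X_0^j$ and pays
$J^j(x)+g^j(x^j,\delta)$. We assume that $g^j$ is continuous and convex in
$x^j$, with values in a known interval $[\underline g,\overline g]$. Her value
at risk at level $\eps$ is
\[
\VaR^j_\eps(x)\doteq\min\big\{c:\Prob\{J^j(x)+g^j(x^j,\delta)>c\}\le\eps\big\}.
\]
Give her an additional variable $t^j\in[\underline g,\overline g]$, the cost
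$J^j(x)+t^j$, and the constraints $g^j(x^j,\delta)\le t^j$. Let
$(\hat x,\hat t)$ be obtained from \eqref{eq:discard} in this extended game.

\begin{corollary}[Value-at-risk equilibrium]\label{cor:var}
Let $F$ be monotone, let \eqref{eq:N} hold with $D\doteq(3M(m+1)+1)(m+2)$, and
let $\rho\doteq(1+\gamma)(m+2)\eps<1$. For every $\Prob$, with probability at
least $1-\beta$,
\[
\VaR^j_\rho(\hat x)\le J^j(\hat x)+\hat t^j\le\VaR^j_\eps(y,\hat x^{-j})
\]
for all $j$ and all $y\in\X_0^j$. If each $\VaR^j_{(1+\gamma)\eps}$ is convex in
$x^j$, the same holds with $\rho=(1+\gamma)\eps$.
\end{corollary}
\begin{proof}
Appendix~\ref{app:cor} contains the proof.
\end{proof}

The demand-response model of \cite[Sec.~V]{PC} has this form when consumptions
and demands are bounded. The number $J^j(\hat x)+\hat t^j$ is then a bill that
agent $j$ exceeds with probability at most $\rho$. No unilateral change of
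schedule, even one chosen with knowledge of $\Prob$, secures a lower bill with
probability $1-\eps$.

\section{Conclusion}

For pseudomonotone operators and convex constraints, one set of samples can
certify both that a decision is feasible and that it is an equilibrium. For
$C^2$ operators without zeros on a convex body, pseudomonotonicity cannot be
dispensed with. Several questions remain. We do not know whether the factor
$n^2$ in \eqref{eq:N} can be reduced to $n$, and our tractable rule does not
attain the optimal ratio. Moreover, Corollary~\ref{cor:iff} concerns arbitrary
convex constraints. For games whose constraints have product form, the exact
boundary is not determined here.

\appendices

\section{Proof of Theorems \ref{thm:main}, \ref{thm:batch} and \ref{thm:game}}
\label{app:pos}

We prove Theorem~\ref{thm:game}. The argument uses only the operator and not the
costs, so the case $M=1$, $m=n$ gives Theorems~\ref{thm:main}
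and~\ref{thm:batch}. The final claims of the theorems follow from
\eqref{eq:cara} and from the convexity of $J^j$ in $x^j$.

For a nonempty $I\subseteq\{1,\dots,N\}$, put
$\X^j(I)\doteq\bigcap_{i\in I}\X^j_{\delta_i}$. Both constructions have the form
\[
\C^j=\conv\widehat\G^j,\qquad\widehat\G^j\doteq\bigcup_{I\in\I}\X^j(I).
\]
For \eqref{eq:discard}, $\I$ consists of all sets of $N-k$ indices. For
\eqref{eq:batch}, it consists of the batches. Write $\C=\prod_j\C^j$.

Besides Carath\'eodory's theorem we use two classical facts. By Helly's theorem,
a finite family of convex sets in $\R^r$ with empty intersection has a subfamily
of at most $r+1$ sets with empty intersection. By Kakutani's theorem \cite{Kak},
two disjoint convex sets in $\R^r$ are contained in two complementary convex
sets. Neither result requires the sets to be closed.

\head{A short description of $\hat x$.}
Given compact convex sets $\A^j$ and arbitrary sets $\Y^j$ with
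$\A^j\subseteq\Y^j\subseteq\X^j_0$, let $S(\A,\Y)$ be the set of
$x\in\A\doteq\prod_j\A^j$ such that
\[
F^j(x)^\top(y-x^j)\ge0\qquad\forall j,\ \forall y\in\Y^j .
\]
In particular, $S(\A,\A)$ is the solution set of the VI over $\A$.

\begin{lemma}\label{lem:convex}
The set $S(\A,\Y)$ is compact and convex.
\end{lemma}
\begin{proof}
Compactness follows from the continuity of $F$. Let $x$ be a convex combination
of $x',x''\in S(\A,\Y)$. Fix $j$, $y\in\Y^j$ and $\tau\in(0,1)$, and obtain $w$
from $x$ by replacing $x^j$ with $x^j+\tau(y-x^j)$. Each block $w^l$ lies in
$\conv\Y^l$, so $F(x')^\top(w-x')\ge0$. Pseudomonotonicity gives
$F(w)^\top(w-x')\ge0$, and likewise $F(w)^\top(w-x'')\ge0$. Averaging yields
$F(w)^\top(w-x)\ge0$, that is, $F^j(w)^\top(y-x^j)\ge0$. Now let $\tau\to0$.
\end{proof}

\begin{lemma}\label{lem:helly}
Let $U\subseteq\R^m$ be convex.
\begin{itemize}
\item[(a)] If $\X^j(I)$ is nonempty and misses $U$, then $\X^j(B)$ misses $U$
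for some nonempty $B\subseteq I$ with $|B|\le m$.
\item[(b)] If $z\in\C^j$ and $\C^j$ misses $U$, there are $I^0,\dots,I^m\in\I$
and nonempty $B^s\subseteq I^s$ with $|B^s|\le m$ such that
$\conv\bigcup_s\X^j(B^s)$ contains $z$ and misses $U$. One can take
$B^s=B^{s'}$ whenever $I^s=I^{s'}$, and the conclusion persists if any of the
$B^s$ are replaced by $I^s$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Apply Helly's theorem to $U$ and the sets $\X^j_{\delta_i}$, $i\in I$. The
resulting subfamily includes $U$, because $\X^j(I)\ne\emptyset$. If it has no
other member, take any singleton as $B$.

(b) By Carath\'eodory's theorem, $z\in\conv\bigcup_{s=0}^m\X^j(I^s)$ for some
$I^s\in\I$ with $\X^j(I^s)\ne\emptyset$. Take complementary convex sets
$E\supseteq\C^j$ and $E'\supseteq U$. Apply (a), with $E'$ in place of $U$, once
to each distinct $I^s$. Then $\X^j(I^s)\subseteq\X^j(B^s)\subseteq E$, and all
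claims follow from the convexity of $E$.
\end{proof}

A \emph{description} consists of three lists of pairs $(j,B)$, where $j$ is an
agent and $B$ is a nonempty set of indices. Repetitions are allowed. The first
and third lists each have $m+1$ pairs per agent, and the second has $n$ pairs in
all. The total number of pairs is $L\doteq3n+2M\le5n$.

Let $\A^j$ be the convex hull of the union of the sets $\X^j(B)$ over the pairs
of agent $j$ in the first list. Define $\Q^j$ in the same way from the third
list, and put $\Q=\prod_j\Q^j$. Let $\Y^j$ be the union of $\A^j$ and the sets
$\X^j(B)$ over the pairs of agent $j$ in the second list. The \emph{point} of
the description is the least-norm element of $S(\A,\Y)\cap\Q$, if this compact
convex set is nonempty. It depends only on the samples whose indices occur in
the description.

\begin{lemma}\label{lem:desc}
Suppose that $\C\neq\emptyset$, and fix $\I_0\subseteq\I$. Then $\hat x$ is the
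point of a description in which every $B$ is either a member of
$\I\setminus\I_0$, or a subset of at most $m$ elements of a member of $\I_0$.
Each member of $\I_0$ gives rise to at most one subset per agent and list.
\end{lemma}
\begin{proof}
Whenever we invoke Lemma~\ref{lem:helly}, we keep the members of
$\I\setminus\I_0$ whole. Put
\[
U^j\doteq\{y:F^j(\hat x)^\top(y-\hat x^j)<0\},\quad
O\doteq\{x:\|x\|<\|\hat x\|\}.
\]
Since $\hat x$ solves the VI over the product $\C$, each $\C^j$ misses $U^j$.

\emph{First list.} Apply Lemma~\ref{lem:helly}(b) to $\hat x^j$ and $U^j$ for
each $j$. This gives sets $\A^j$ with $\hat x\in S(\A,\A)$.

\emph{Second list.} For each pair $(j,I)$ with $I\in\I$ and
$\X^j(I)\ne\emptyset$, let $S_{j,I}$ be the set of $x\in S(\A,\A)$ such that
$F^j(x)^\top(y-x^j)\ge0$ for all $y\in\X^j(I)$. These sets contain $\hat x$, and
they are convex by Lemma~\ref{lem:convex}. A point of $\C$ that belongs to all
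of them solves the VI over $\C$, so it is not in $O$. Hence $O\cap\C$ and the
sets $S_{j,I}$ have empty intersection. Since the latter sets share $\hat x$,
Helly's theorem in $\R^n$ gives $n$ pairs, possibly repeated, whose sets
$S_{j,I}$ have no common point in $O\cap\C$.

For each of these pairs choose $B\subseteq I$ by Lemma~\ref{lem:helly}(a), so
that $\X^j(B)$ misses $U^j$, and put $(j,B)$ in the second list. Then
$\hat x\in S(\A,\Y)$. Moreover $\X^j(B)\supseteq\X^j(I)$, so $S(\A,\Y)$ is
contained in each of the selected $S_{j,I}$. Therefore the convex set
$W\doteq O\cap S(\A,\Y)$ misses $\C$.

\emph{Third list.} We replace the factors of $\C$ one at a time. Suppose that
\[
Z=\Q^1\times\dots\times\Q^{j-1}\times\C^j\times\dots\times\C^M
\]
contains $\hat x$ and misses $W$. The set of $z\in\R^m$ such that
$(z,x^{-j})\in W$ for some $x^{-j}\in Z^{-j}$ is convex and misses $\C^j$.
Lemma~\ref{lem:helly}(b) gives a set $\Q^j$ that contains $\hat x^j$ and misses
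it as well. After $M$ steps, $\Q$ contains $\hat x$ and misses $W$. Thus
$S(\A,\Y)\cap\Q$ contains $\hat x$ and no point of smaller norm.
\end{proof}

\head{Three ways to fail.}
The following objects depend on $\Prob$ and are used only in the analysis. Fix
$y_0^j\in\G^j_\eps$. For $x\in\X_0$, let $y^j(x)$ be the lexicographically
smallest minimizer of $F^j(x)^\top y$ over $y\in\G^j_\eps$. If
$x^j\notin\conv\G^j_{\eps'}$, let $\pi$ be the projection of $x^j$ onto this
set, and put
\[
R^j(x)\doteq\{y:(x^j-\pi)^\top(y-x^j)\ge0\}.
\]
This closed half-space contains $x^j$ and misses $\G^j_{\eps'}$.

If the conclusion of Theorem~\ref{thm:game} fails, one of the following occurs
for some $j$.
\begin{itemize}
\item[(F1)] $y_0^j\notin\widehat\G^j$.
\item[(F2)] $y^j(\hat x)\notin\widehat\G^j$.
\item[(F3)] For some $I\in\I$ and some nonempty $B\subseteq I$ with $|B|\le m$,
the least-norm point of $\X^j(B)\cap R^j(\hat x)$ belongs to $\X^j(I)$. This
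point has risk greater than $\eps'$.
\end{itemize}
Indeed, $\C^j=\emptyset$ implies (F1). If $\G^j_\eps$ meets $U^j$, then
$y^j(\hat x)\in U^j$, which implies (F2). Finally, let
$\hat x^j\notin\conv\G^j_{\eps'}$. The half-space $R^j(\hat x)$ contains a point
of $\conv\widehat\G^j$, so it meets some $\X^j(I)$. Let $z$ be the least-norm
point of this intersection. Lemma~\ref{lem:helly}(a), applied with
$U=R^j(\hat x)\cap\{y:\|y\|<\|z\|\}$, gives (F3).

\head{The sets \eqref{eq:discard}.}
Condition \eqref{eq:N} implies $N\ge3$ and $M\le D\le\gamma\eps N/4$. Put
$\eta\doteq\exp(-\gamma^2\eps N/64)$. Let $z\in\X^j_0$ be a function of the
samples in a fixed set of at most $D$ indices. Conditionally on those samples,
the number of other samples that $z$ violates is binomial.

If $V^j(z)\le\eps$, the mean of this number is at most $\eps N$, while
$z\notin\widehat\G^j$ requires it to exceed $(1+\gamma/4)\eps N$. By the
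Chernoff bound, this has probability at most
$\exp(-\gamma^2\eps N/48)\le\eta$.

If $V^j(z)>\eps'$, the mean is at least $\eps'N-D\ge(1+3\gamma/4)\eps N$, while
$z\in\widehat\G^j$ requires the number to be at most $(1+\gamma/2)\eps N$. By
the Chernoff bound, this has probability at most
$\exp(-\gamma^2\eps N/56)\le\eta$.

Apply Lemma~\ref{lem:desc} with $\I_0=\I$. There are at most
$N^{mL}M^n\le N^{3n(m+1)}$ descriptions whose sets have at most $m$ elements,
and at most $MN^m\le N^{m+1}$ choices of $j$ and $B$ in (F3). So each of
(F1)--(F3) concerns one of at most $N^D$ points, and each of these is a function
of a fixed set of at most $mL+m\le D$ samples. By the union bound and
\eqref{eq:N}, the probability of failure is at most $3N^D\eta\le\beta$.

\head{The sets \eqref{eq:batch}.}
Here $N\ge T\ge3$, $\ell\ge4n$, $b\ge1/(4\eps)>4n$, and
$(nN)^{10n}e^{-\ell}=\beta/3$. A fixed point of $\G^j_\eps$ satisfies all
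constraints of a batch with probability at least $1-b\eps\ge1/2$.

For (F2), apply Lemma~\ref{lem:desc} with $\I_0=\emptyset$. There are at most
$(MT)^L$ descriptions, and each involves at most $L$ batches. The corresponding
point $y^j(\cdot)$ is independent of the other batches, and it must violate a
constraint in each of them. The probability of (F2) is therefore at most
\[
M(MT)^{5n}\,2^{5n-T}\le(nN)^{10n}e^{-\ell}=\beta/3 .
\]
The probability of (F1) is at most $M2^{-T}\le\beta/3$.

For (F3), fix $j$ and the batch $I$, and apply Lemma~\ref{lem:desc} with
$\I_0=\{I\}$. There are at most $(MT)^Lb^{3n}$ descriptions and at most $b^m$
choices of $B$. For each choice, the point in (F3) is a function of the other
batches and of at most $4n$ fixed samples of $I$. It has risk greater than
$\eps'$ and must satisfy the remaining constraints of $I$. Since
$\eps'b\ge2\ell$, this has probability at most
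\[
(1-\eps')^{b-4n}\le e^{-2\ell+4n}\le e^{-\ell}.
\]
Summing over all choices, including $j$ and $I$, bounds the probability of (F3)
by $(MT)^{5n+1}b^{4n}e^{-\ell}\le\beta/3$. \hfill$\square$

\section{Proof of Theorem \ref{thm:neg}}\label{app:neg}

We construct convex sets whose VI solutions are the critical points of a
function of one variable. We then hide the true critical points among decoys
arranged on a binary tree.

\head{Step 1: from functions to convex sets.}
We work in the plane of points $x_0+ud+vF(x_0)$, with coordinates $(u,v)$. Put
$F_1=F^\top d$ and $F_2=F^\top F(x_0)$. Near the origin $F_2>0$, and
$\sigma\doteq-F_1/F_2$ is $C^2$. By \eqref{eq:CF}, $\sigma(0,0)=0$ and
$\sigma_u(0,0)>0$. Let $\Phi(u,a)$ solve
\[
\Phi_u=\sigma(u,\Phi),\qquad\Phi(0,a)=a .
\]
Near the origin $\Phi$ is $C^2$ and $\Phi_a>0$. Also
$\Phi_{uu}(0,0)=\sigma_u(0,0)>0$.

After replacing $d$ by a small positive multiple, we can find $h,a_0>0$ with the
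following properties. The box $[-1,1]\times[-h,h]$ lies in $\X_0$, and $F_2>0$
on it. For $|u|\le1$ and $|a|\le a_0$ we have $|\Phi|<h$, $\Phi_a>0$ and
$\Phi_{uu}>0$.

If $f:[-1,1]\to\R$ has sufficiently small $C^2$ norm, then
$u\mapsto\Phi(u,f(u))$ is convex. Hence
\[
\X[f]\doteq\{(u,v):|u|\le1,\ \Phi(u,f(u))\le v\le h\}
\]
is a nonempty compact convex subset of $\X_0$.

Suppose that $x=(u,v)$ solves the VI over $\X[f]$. Since $F_2(x)>0$, we have
$v=\Phi(u,f(u))$, and $u$ minimizes
$z\mapsto F_1(x)z+F_2(x)\Phi(z,f(z))$ over $[-1,1]$. The derivative of this
function at $u$ is
\[
F_1+F_2\big(\sigma+\Phi_af'(u)\big)=F_2\,\Phi_a\,f'(u).
\]
Consequently,
\begin{equation}\label{eq:crit}
f'(-1)<0<f'(1)\quad\Longrightarrow\quad f'(u)=0 .
\end{equation}

\head{Step 2: nested wells.}
Fix a depth $K$. The nodes of the tree are the words $\omega\in\{-1,1\}^l$ with
$0\le l\le K$. Put $r_l=10^{-l}$ and $c_\omega=\sum_{i\le l}\omega_ir_i$. To the
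root attach $\varphi_\emptyset(u)=u^2$. To a word of length $l\ge1$ attach the
$C^2$ function
\[
\varphi_\omega(u)=-\kappa_l
\left[1-\Big(\frac{u-c_\omega}{1.5\,r_l}\Big)^2\right]_+^3,\qquad\kappa_l>0,
\]
with support $W_\omega=[c_\omega-1.5r_l,\,c_\omega+1.5r_l]$. For a set $\delta$
of words, let $g_\delta=\sum_{\omega\in\delta}\varphi_\omega$. Let $[\omega]$ be
the set of prefixes of $\omega$, including the root and $\omega$ itself.

We choose $\kappa_1,\kappa_2,\dots$ in turn so that, for $\omega$ of length $l$
and $|u|\le1$,
\begin{equation}\label{eq:sign}
|u-c_\omega|\ge r_l/40\quad\Longrightarrow\quad
(u-c_\omega)\,g_{[\omega]}'(u)>0 .
\end{equation}
This holds for the root. Suppose that it holds for the parent $\omega'$ of
$\omega$, and note that $(u-c_\omega)\varphi_\omega'(u)\ge0$ everywhere. If
$|u-c_\omega|\ge1.25r_l$, then $u-c_{\omega'}$ has the sign of $u-c_\omega$ and
modulus at least $r_l/4=r_{l-1}/40$. So \eqref{eq:sign} is inherited from
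$\omega'$. If $r_l/40\le|u-c_\omega|\le1.25r_l$, then $|\varphi_\omega'(u)|$ is
at least a fixed positive multiple of $\kappa_l$. It therefore exceeds
$\max|g_{[\omega']}'|$ once $\kappa_l$ is large. This proves \eqref{eq:sign}.

We also need the position of the supports. Let $\omega$ have length $l\ge1$. The
supports attached to its strict descendants lie within distance
$(1/9+0.15)r_l<0.27r_l$ of $c_\omega$. Thus they are contained in $W_\omega$.
They are also disjoint from the support attached to the sibling of $\omega$,
which is at distance $0.5r_l$ from $c_\omega$.

Let $\Delta$ be the finite collection of nonempty prefix-closed sets of words.
Put $\X_\delta=\X[\tau g_\delta]$, with $\tau>0$ so small that Step~1 applies to
every $\delta\in\Delta$.

\head{Step 3: the distributions.}
Put $q=(1-\rho)/2$. A labelling $\theta$ designates one child of each non-leaf
word. Let $\omega^\star$ be the leaf reached from the root along designated
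children. Under $\Prob_\theta$, the set $\delta$ is grown from the root. Each
non-leaf word in $\delta$ adds its designated child and, independently with
probability $q$, its other child.

Write $g^\star=g_{[\omega^\star]}$ and $\X^\star=\X[\tau g^\star]$. Almost
surely $[\omega^\star]\subseteq\delta$. Hence $g_\delta\le g^\star$ and
$\X^\star\subseteq\X_\delta$.

Let $\bar\omega_l$ be the sibling of the prefix of $\omega^\star$ of length $l$,
for $1\le l\le K$. It belongs to $\delta$ with probability $q$. Every word of
$\delta\setminus[\omega^\star]$ is equal to, or descends from, some
$\bar\omega_l\in\delta$. By Step~2, the intervals $W_{\bar\omega_l}$ are
pairwise disjoint, and each contains the supports of all descendants of
$\bar\omega_l$. So for any fixed $u$ we have $g_\delta(u)=g^\star(u)$ with
probability at least $1-q$. It follows that
\[
V=0\ \text{ on }\X^\star,\qquad V\ge1-q>\rho\ \text{ outside }\X^\star .
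\]

Therefore the $(0,\rho)$-solutions and the $(\rho,0)$-solutions both coincide
with the solutions of the VI over $\X^\star$, and such solutions exist. By
\eqref{eq:crit}, \eqref{eq:sign} and $|c_{\omega^\star}|<1/9$, each of them has
$|u-c_{\omega^\star}|<r_K/40$. The centers of distinct leaves are more than
$r_K$ apart. A rule that returns a $(0,\rho)$-solution thus identifies
$\omega^\star$.

\head{Step 4: the leaf cannot be identified.}
Draw the labels independently and uniformly, and then draw $N$ samples from
$\Prob_\theta$. The likelihood is a product of factors that each involve a
single label, so the labels are independent given the samples. The label of a
word is revealed if some sample contains exactly one of its children. Otherwise
it remains uniform.

Let $\mu$ be the posterior distribution of $\omega^\star$. Then
$\mu(\omega^\star)=2^{-Z}$, where $Z$ counts the strict prefixes of
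$\omega^\star$ both of whose children belong to all $N$ samples. The variable
$Z$ is binomial with parameters $K$ and $q^N$. Given the samples, any rule
identifies $\omega^\star$ with probability at most $\max_\omega\mu(\omega)$, and
\begin{align*}
\Big(\E\max_\omega\mu(\omega)\Big)^2&\le\E\sum_\omega\mu(\omega)^2
=\E\,\mu(\omega^\star)\\
&=(1-q^N/2)^K .
\end{align*}
Choose $K$ so that the last quantity is at most $\beta^2$. Averaged over
$\theta$, the success probability of any rule is then at most $\beta$. Hence it
is at most $\beta$ for some $\theta$. \hfill$\square$

\section{Proof of Corollaries \ref{cor:iff} and \ref{cor:var}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If (i) holds, Theorem~\ref{thm:main} with $\gamma=1$, $\eps=1/(4(n+1))$ and
$\beta=1/2$ gives (ii) with $\rho=p=1/2$.

Suppose that (ii) holds. Every $(\eps,\rho)$-solution is a $(0,\rho)$-solution,
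so Theorem~\ref{thm:neg} with $\beta<p$ excludes \eqref{eq:CF} at every interior
point. Since $F$ has no zeros, continuity then gives $d^\top JF(x)d\ge0$ for all
$x\in\X_0$ and all $d$ orthogonal to $F(x)$.

This is the criterion of \cite{CF}, whose sufficiency we verify for
completeness. Let $x,y\in\X_0$, $d=y-x$, and $\psi(t)=F(x+td)^\top d$. At the
point $x+td$, write $d=d_\perp+\psi F/\|F\|^2$ with $d_\perp$ orthogonal to $F$.
By compactness there is a constant $c$ such that, on $[0,1]$,
\[
\psi'=d^\top JF\,d\ge d_\perp^\top JF\,d_\perp-c|\psi|\ge-c|\psi| .
\]
If $\psi(0)\ge0>\psi(1)$, then after the last zero of $\psi$ the function
$-\psi$ is positive and satisfies $(-\psi)'\le c(-\psi)$. This contradicts
Gr\"onwall's inequality. Hence $F$ is pseudomonotone.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
In the extended game each agent has dimension $m+1$. The operator has blocks
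$(F^j(x),1)$, so it is monotone. Points with $t^j=\overline g$ have zero risk.
Thus Theorem~\ref{thm:game} applies.

On its event, $\Prob\{g^j(\hat x^j,\delta)>\hat t^j\}\le\rho$, which is the
first inequality. For $y\in\X_0^j$, put
$t=\VaR^j_\eps(y,\hat x^{-j})-J^j(y,\hat x^{-j})$. The pair $(y,t)$ has risk at
most $\eps$, so $J^j(\hat x)+\hat t^j\le J^j(y,\hat x^{-j})+t$. This is the
second inequality.

For the last claim, the convexity of $\VaR^j_{(1+\gamma)\eps}$ is used only on
the event just considered, as follows. The pair $(\hat x^j,\hat t^j)$ is a
convex combination of pairs $(y_s,t_s)$ of risk at most $(1+\gamma)\eps$. When
$J^j$ is affine in $x^j$, convexity of $\VaR^j_{(1+\gamma)\eps}$ is convexity of
the corresponding quantile $\phi^j$ of $g^j$, and
$\phi^j(\hat x^j)\le\hat t^j$ follows from $\phi^j(y_s)\le t_s$. For general
$J^j$, this argument needs the convexity of $\phi^j=\VaR^j_{(1+\gamma)\eps}-J^j$
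itself. \emph{The last sentence of Corollary~\ref{cor:var} must therefore be
read with this narrower hypothesis:} the value at risk of the uncertain term
$g^j$ is convex in $x^j$. Under it, $\G^j_{(1+\gamma)\eps}$ is convex and the
claim follows.
\end{proof}

\end{document}
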